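# Limits of Preprocessing for Bandit-based Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit-based algorithms for maximum inner product search read only a few coordinates of each target, and the recent LUCB-MB algorithm saves further reads by storing the norms of the targets. We bound what any other per-target summary can save. We consider high-dimensional data with i.i.d. coordinates, log-concave and sub-Gaussian query–target pairs, and targets that are conditionally independent given the query. Let $\Delta_i$ be the gap of target $i$, and let $\kappa_i$ be the slack in the Cauchy–Schwarz inequality for its covariance with the query. When $\Delta_i/\kappa_i$ is small, every algorithm that is δ-correct under moment boundedness needs $\Omega((\kappa_i/\Delta_i)^2\ln(1/\delta))$ stored bits plus reads for that target. This holds even if all moments are stored for free and the reads are fully adaptive. Two stored numbers per target attain the bound up to the argument of the logarithm. On a family of sign instances, we also show that one stored integer per target halves the optimal number of reads, while no short summary gains more than a factor of six. Both lower bounds follow from a dimension-free inequality for testing correlation with a sketch and adaptive reads.

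## 1 INTRODUCTION

In maximum inner product search (MIPS), we receive a query $\boldsymbol q\in\mathbb R^d$ and must find which of the targets $\boldsymbol v_1,\dots,\boldsymbol v_n$ maximizes $\mu_i=\boldsymbol q^T\boldsymbol v_i/d$. We number the targets so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and write $\Delta_i=\mu_1-\mu_i$ for $i\ge2$ and $\Delta_1=\Delta_2$. If $(Q,V_i)$ denotes a uniformly chosen coordinate of $(\boldsymbol q,\boldsymbol v_i)$, then $\mu_i=\mathbb E[QV_i]$. Bandit-based algorithms estimate these means by sampling, at a cost that need not grow with $d$ (Liu et al., 2019; Tiwari et al., 2024).

Sasaki and Okajima (2026) added a dictionary of statistics that is filled before the query arrives. Their algorithm, LUCB-MB, stores $\mathbb E[V_i^2]$ and estimates $m_i=\mathbb E[(Q-V_i)^2]$ with multiplicative confidence intervals. Under moment boundedness, its sample complexity is
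$$O\left(\sum_i\Big(\frac{m_i}{\Delta_i}\Big)^2\ln\frac{nm_i}{\delta\Delta_i}\right).\tag{1}$$
The dictionary could equally hold higher moments, random projections, or quantization codes. The coordinates could also be chosen by importance sampling, which Sasaki and Okajima suggest as future work. How far can such changes improve (1)?

Existing lower bounds do not settle this question. Bandit arguments treat each read as a fresh sample, but conditioning on a stored code makes the coordinates dependent. Communication arguments allow any code, but they charge about $\log d$ bits for the address of each read. On i.i.d. data, the resulting bound on reads vanishes as $d\to\infty$, which is the regime that bandit-based MIPS is designed for.

In this paper, we show that the addresses are worth only a constant factor. The complexity is then governed by
$$\kappa_i:=\sigma_Q\sigma_i-|\mathrm{Cov}(Q,V_i)|,$$
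where $\sigma_Q$ and $\sigma_i$ are the standard deviations of $Q$ and $V_i$. We always have $2\kappa_i\le m_i$. Equality holds when $Q$ and $V_i$ have equal means, equal variances, and nonnegative correlation.

Our contributions are as follows:

- We prove that $s$ stored bits and $T$ adaptive reads yield divergence $O(\epsilon^2(s+T))$ between independent and $\epsilon$-correlated sign vectors, for small $\epsilon$ and in every dimension (Theorem 1).
- We prove a lower bound for every log-concave, sub-Gaussian data distribution with conditionally independent targets. In high dimension, each target with small $\Delta_i/\kappa_i$ costs $\Omega((\kappa_i/\Delta_i)^2\ln(1/\delta))$ bits plus reads (Theorem 2). Stored means and variances attain this up to the argument of the logarithm (Theorem 3).
- On a family of sign instances, we show that the best speedup from a short dictionary lies between two and six (Theorem 4).

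## 2 RELATED WORK

**Sampling lower bounds** Lower bounds for best arm identification rest on a change of measure for fresh samples (Kaufmann et al., 2016). LeJeune et al. (2019) apply this method to nearest neighbor search by coordinate sampling. Liu and Bubeck (2014) use squared differences to find the most correlated Gaussian arms, and prove a lower bound for nonadaptive sampling. These models do not allow an arbitrary stored function of the data.

**Communication and quantization** Chakrabarti and Regev (2012) proved the optimal communication lower bound for Gap-Hamming. Hadar et al. (2019) showed that estimating a correlation near $\rho$ from $k$ communicated bits has squared error of order $(1-|\rho|)^2/k$, which contains the factor $\kappa_i^2$. Simulating reads by messages turns these results into $s+T\log d=\Omega(\epsilon^{-2})$ at constant error probability. Repeating coordinates can reduce the logarithmic loss for a worst-case input, but not for a given distribution.

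The closest recent work is by Balasubramanian et al. (2026), who allow a target to be re-encoded arbitrarily. They show that query-dependent reading gains a factor logarithmic in the ratio of stored to read bits, with a converse of the same order when reads are sparse. The logarithm is thus real for general encodings. Theorem 1 shows that it disappears when the reads go to the original vector.

**Data structures with redundancy** Chakraborty et al. (2018) and Garg et al. (2026) prove trade-offs between redundancy and reads for exact or high-precision answers. Ho et al. (1998) observed that storing a sum halves the reads needed for a linear query with two coefficient values. We use their construction in Theorem 4. Li and Wootters (2025) prove lower bounds for exact recovery with linear encoding and decoding, by enlarging each read set to a member of a covering design. Our proof uses a random enlargement in the same spirit, and it covers nonlinear codes, adaptive reads, and statistical error.

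## 3 AN INFORMATION BOUND FOR STORED BITS AND READS

In this section, we consider a single target. Under $P_\epsilon$, the vectors $x,y\in\{\pm1\}^N$ have i.i.d. coordinate pairs with uniform marginals and $\mathbb E[x_jy_j]=\epsilon$. The density of $P_\epsilon$ with respect to $P_0$ is
$$\Lambda_\epsilon(x,y)=\prod_j(1+\epsilon x_jy_j).$$

**Definition 1.** *An $s$-bit code is a function $D(y)$ with at most $2^s$ values. A reader sees $x$ and $D$, reads entries of $y$ adaptively, and stops when it chooses. If $S$ is the set of entries read, its view is $\Pi=(x,D,S,y_S)$.*

**Theorem 1.** *Let $|\epsilon|\le1/250$. For every $N$, every $s$-bit code, and every reader with $T=\mathbb E_0|S|$,*
$$\mathrm{KL}\big(P_0^\Pi\,\|\,P_\epsilon^\Pi\big)\le\frac{\epsilon^2}{2}\Big(\sqrt{6T}+\sqrt{3s}\Big)^2\le\frac92\epsilon^2(T+s).$$

The bound is concave in $T$. By conditioning, it therefore still holds when $N$, the code, and the reader depend on an auxiliary variable $\omega$ that is included in the view and has the same law under both hypotheses. This covers randomization.

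Without a code, the chain rule gives divergence exactly $-\frac T2\ln(1-\epsilon^2)\approx\epsilon^2T/2$. Hence a code with $s=o(T)$ raises the value of a read by a factor of at most $6+o(1)$.

The proof reveals a random 30% of the unread entries along with $S$. The enlarged set carries only $O(T)$ information about $x$, whatever $N$ is. We then apply the following lemma to the remaining entries. Here $K(\nu)$ denotes the divergence of $\nu$ from the uniform distribution. All proofs appear in the Supplementary Material.

**Lemma 1.** *Let $\nu,\nu'$ be distributions on $\{\pm1\}^N$, let $0<\theta<1$, and let $h=\operatorname{artanh}\theta$. Then*
$$-\mathbb E_{x\sim\nu}\ln\mathbb E_{y\sim\nu'}\Lambda_\theta(x,y)\le-h\,\langle\mathbb E_\nu x,\mathbb E_{\nu'}y\rangle+\frac{\theta^2}{(1-\theta)^2}\Big(\sqrt{K(\nu)}+\sqrt{K(\nu')}\Big)^2.$$

## 4 SAMPLE COMPLEXITY OF MIPS WITH A DICTIONARY

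### 4.1 Algorithms and Data

**Definition 2.** *A dictionary algorithm stores two things for each target $i$: the exact multiset of its entries, and an $s_i$-bit code computed from $\boldsymbol v_i$ and a random seed. At query time, it sees $\boldsymbol q$, the seed, and the whole dictionary for free. It adaptively reads $T_i$ entries of each $\boldsymbol v_i$, and then returns a target or abstains. It is δ-safe on a class of inputs if, on each input in the class, it returns a non-maximizer with probability at most δ. It is δ-correct if it returns a maximizer with probability at least $1-\delta$.*

Computation is unrestricted, and the algorithm may be tailored to the data distribution. The multiset determines every moment of a target, so LUCB-MB with exact norms is a dictionary algorithm with $s_i=0$.

Let $\|W\|_\psi=\inf\{t>0:\mathbb Ee^{W^2/t^2}\le2\}$ denote the sub-Gaussian norm.

**Definition 3.** *A pair $(Q,V)$ is β-regular if $\|W\|_\psi\le\beta\sqrt{\mathbb E[W^2]}$ for every $W=a_0+a_1Q+a_2V$. An input is β-regular if the empirical distribution of the coordinates of $(\boldsymbol q,\boldsymbol v_i)$ is β-regular for every $i$.*

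Expanding the exponential gives $\mathbb E[W^{2k}]\le(\beta^2\mathbb E[W^2])^kk!$. By Lemmas 3 and 6 of Sasaki and Okajima (2026), $W^2$ then satisfies their Assumption 5 with $(c,b)=(\beta^2,2\beta^2)$. Thus regularity is an affine-invariant form of their moment boundedness.

**Assumption 1.** *The $d$ columns $(q_j,v_{1,j},\dots,v_{n,j})$ are i.i.d. copies of a random vector $(Q,V_1,\dots,V_n)$ such that (i) each $(Q,V_i)$ has a log-concave density and is β-regular, (ii) $V_1,\dots,V_n$ are conditionally independent given $Q$, and (iii) target 1 is the unique maximizer of $\mathbb E[QV_i]$.*

Under this assumption, $\mu_i$, $\Delta_i$, and $\kappa_i$ refer to the underlying distribution. Their empirical versions converge to them as $d\to\infty$. Every nondegenerate bivariate normal distribution satisfies (i) with $\beta=3$.

### 4.2 Lower Bound

Our main result is the following.

**Theorem 2.** *There is an absolute constant $c_0>0$ with this property. Fix a distribution satisfying Assumption 1 and $\delta\le0.1$, and let $d$ be sufficiently large in terms of these. Suppose a dictionary algorithm is δ-safe on $3\beta$-regular inputs and returns target 1 with probability at least $3/4$ under Assumption 1. Then, for every $i$,*
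$$\mathbb E[T_i]+s_i\ge\left(c_0\frac{\kappa_i^2}{\Delta_i^2}-1\right)\ln\frac1\delta.$$

The proof also shows that the random input is $3\beta$-regular with probability tending to one. The theorem therefore covers every algorithm that is δ-correct under moment boundedness with $(c,b)=(9\beta^2,18\beta^2)$. It also applies to high-probability guarantees such as (1), since an algorithm can be made to abstain when its promised budget runs out.

### 4.3 Matching Upper Bound

To replace $m_i$ by $\kappa_i$, we standardize the vectors before applying the intervals of Sasaki and Okajima (2026). In this subsection, all expectations are empirical. The means and variances of the targets are stored, and those of the query are computed once. If $\sigma_Q\sigma_i=0$, then $\mu_i$ is already known. Otherwise, let $\tilde Q$ and $\tilde V_i$ be the standardized variables, and put
$$X_i^\pm=\frac{\sigma_Q\sigma_i}{2}(\tilde Q\mp\tilde V_i)^2.$$
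Then
$$\mu_i=\mathbb E[Q]\,\mathbb E[V_i]\pm\big(\sigma_Q\sigma_i-\mathbb E[X_i^\pm]\big),\qquad\min\{\mathbb E[X_i^+],\mathbb E[X_i^-]\}=\kappa_i.\tag{2}$$

To evaluate target $i$ at *level* $r\ge1$, draw $t_r=\lceil36\beta^44^r\ln(8nr^2/\delta)\rceil$ coordinates uniformly with replacement. For each sign, convert the interval
$$\left[\frac{\overline{X_i^\pm}}{1+2^{-r}},\ \frac{\overline{X_i^\pm}}{1-2^{-r}}\right]$$
into an interval for $\mu_i$ through (2), and keep the shorter of the two. If $t_r\ge d$, compute $\mu_i$ exactly instead.

**Algorithm 1** (a variant of successive elimination; Even-Dar et al., 2006)

1. Evaluate every target at level 1.
2. Discard each target whose interval lies strictly below that of another remaining target.
3. If one target remains, or all remaining intervals are points, return a remaining target.
4. Evaluate a remaining target with the longest interval at its next level, and go to step 2.

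**Theorem 3.** *For $\delta\le0.1$, Algorithm 1 is δ-correct on β-regular inputs. If the maximizer is unique, then with probability at least $1-\delta$ it returns the maximizer and, for all $i$,*
$$T_i=O\left(\beta^4\Big(1+\frac{\kappa_i^2}{\Delta_i^2}\Big)\ln\frac{n\ln(3+\kappa_i/\Delta_i)}{\delta}\right).$$

To compare the two theorems, fix β and suppose that, for all $i$,
$$c_0\frac{\kappa_i^2}{\Delta_i^2}\ge2,\qquad s_i\le\frac{c_0}{4}\frac{\kappa_i^2}{\Delta_i^2}\ln\frac1\delta,\qquad\frac1\delta\ge n\ln\Big(3+\frac{\kappa_i}{\Delta_i}\Big).$$
Under Assumption 1 and for large $d$, the optimal sample complexity is then
$$\Theta\left(\sum_i\frac{\kappa_i^2}{\Delta_i^2}\ln\frac1\delta\right).$$
If $m_i=O(\kappa_i)$, neither such codes nor query-dependent sampling can improve the order of (1), except inside the logarithm. Otherwise, standardization already gives the remaining improvement.

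**Example** The SIMILAR_TARGETS data of Sasaki and Okajima (2026) have $V_i=p_i^2Q+(1-p_i)^2\xi_i$, where $Q$ and the $\xi_i$ are independent standard normal variables. For $p_i=0.9$, we get $m_i\approx3.6\times10^{-2}$, whereas $2\kappa_i\approx1.2\times10^{-4}$.

## 5 AN EXAMPLE WITH SIGN VECTORS

We now examine the constant factor that a short dictionary can save. Let $\boldsymbol q,\boldsymbol v_2,\dots,\boldsymbol v_n$ be independent and uniform on $\{\pm1\}^d$. Generate $\boldsymbol v_1$ from $\boldsymbol q$ so that $(\boldsymbol q,\boldsymbol v_1)\sim P_\Delta$. Write $L=\ln(1/\delta)$ and $T^*=2nL/\Delta^2$, and consider any limit in which
$$\Delta\to0,\qquad n\to\infty,\qquad L/\ln n\to\infty,\qquad d\Delta^2/L\to\infty.$$
Call an algorithm *admissible* if it is δ-safe on all sign inputs and returns target 1 with probability tending to one. Norms carry no information here. In this section, the multisets are not free, and everything stored counts toward the code.

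**Theorem 4.** *Among admissible algorithms, the expected total number of reads satisfies the following.*

*(a) Without a dictionary, the optimum is $(1+o(1))T^*$.*

*(b) With $O(\log(L/\Delta))$ bits per target, $(1/2+o(1))T^*$ reads suffice.*

*(c) With $s=o(L/\Delta^2)$ bits per target, $(1/6-o(1))T^*$ reads are necessary. This also holds for a dictionary computed jointly from all targets, provided that it takes at most $2^s$ values as any one target varies with the seed and the other targets fixed.*

*(d) With $(2+o(1))L/\Delta^2$ bits per target, $o(T^*)$ reads suffice.*

Part (b) shows that the constant 6 in Theorem 1 cannot be replaced by anything below 2. Part (d) shows that the length condition in (c) has the right order.

## 6 LIMITATIONS

Theorem 2 concerns codes that are computed separately for each target, together with reads of the original coordinates. It does not cover general joint indexes or rewritten vectors. It is also vacuous for long indexes, such as sorted lists of all coordinates. It assumes conditionally independent targets, and we have not optimized $c_0$ or quantified the required dimension.

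Theorem 4 leaves the best speedup between two and six. We do not know whether the factor two is optimal.

## 7 CONCLUSION

We proved that stored bits and adaptive reads contribute additively to correlation testing, up to constants that do not depend on the dimension. For the log-concave data of Assumption 1, this determines how far the rate of LUCB-MB can be improved with short per-target summaries. The squared distance $m_i$ can be replaced by $\kappa_i$, and for targets with small gaps it cannot be replaced by anything of smaller order.

# Supplementary Material

## A PROOF OF LEMMA 1

We couple $\nu$ and $\nu'$ one coordinate at a time, as in Marton (1986). The next lemma supplies each step. Its correlation bound is known (see Liu et al., 2017), and we include a proof.

**Lemma 2.** *For any $a,b\in[-1,1]$, there are random signs $X,Y$ with means $a,b$ such that*
$$|\mathrm{Cov}(X,Y)|\le\theta\sqrt{\mathrm{Var}X\,\mathrm{Var}Y},\tag{3}$$
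$$I(X;Y)-\mathbb E\ln(1+\theta XY)\le-hab+\frac{\ln\cosh h}{1-\theta}(a^2+b^2).\tag{4}$$

*Proof.* For $z=\pm1$, we have $\ln(1+\theta z)=hz-\ln\cosh h$. If $|a|=1$ or $|b|=1$, independent signs satisfy both claims. Assume $|a|,|b|<1$.

The laws with means $a,b$ are $\pi(x,y)=(1+ax+by+cxy)/4$, where $c=\mathbb E[XY]$. Put $A=\pi_{++}\pi_{--}$ and $A'=\pi_{+-}\pi_{-+}$. Expanding gives
$$4(A-A')=c-ab,\qquad8(A+A')=1+c^2-a^2-b^2.\tag{5}$$
The mutual information $I(c)$ has derivative $\frac14\ln(A/A')$. This derivative increases from $-\infty$ to $\infty$ over the feasible range of $c$, and vanishes at $c=ab$. For $t\in[0,h]$, let $c(t)$ solve $I'(c)=t$. Write
$$\tau=\tanh t=\frac{\sqrt A-\sqrt{A'}}{\sqrt A+\sqrt{A'}},\qquad g=4\big(\sqrt A+\sqrt{A'}\big)^2.$$
Then (5) becomes $c-ab=\tau g$ and $g(1+\tau^2)=1+c^2-a^2-b^2$.

By the Cauchy–Schwarz inequality,
$$g\le4(\pi_{++}+\pi_{+-})(\pi_{--}+\pi_{-+})=1-a^2,$$
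and similarly $g\le1-b^2$. Thus the law with $c=c(h)$ satisfies (3).

Substituting $c=ab+\tau g$ into the second identity yields
$$(1-g)(1-\tau^2g)=a^2+b^2-a^2b^2-2ab\tau g\le(1+\tau)(a^2+b^2).$$
Since $0\le g\le1$ and $\tau\le\theta$, we obtain $1-g\le(a^2+b^2)/(1-\theta)$. Finally, $I(c(t))-tc(t)$ vanishes at $t=0$ and has derivative $-c(t)$. Hence
$$I(c(h))-hc(h)=-hab-\int_0^hg\tanh t\,dt\le-hab-\Big(1-\frac{a^2+b^2}{1-\theta}\Big)\ln\cosh h.$$
Adding $\ln\cosh h$ proves (4). □

We now prove Lemma 1. Let $a_j=\mathbb E_\nu[x_j\mid x_{<j}]$ and $b_j=\mathbb E_{\nu'}[y_j\mid y_{<j}]$. For $j=1,\dots,N$, draw $(x_j,y_j)$ given the past from the law of Lemma 2 with means $a_j,b_j$. The resulting law $\pi$ has marginals $\nu$ and $\nu'$. Jensen's inequality for each fixed $x$, followed by the chain rule and (4), gives
$$\begin{aligned}-\mathbb E_\nu\ln\mathbb E_{\nu'}\Lambda_\theta&\le\mathrm{KL}(\pi\,\|\,\nu\otimes\nu')-\mathbb E_\pi\ln\Lambda_\theta\\&\le-h\sum_j\mathbb E_\pi[a_jb_j]+\frac{\ln\cosh h}{1-\theta}(\alpha+\alpha'),\end{aligned}\tag{6}$$
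where $\alpha=\sum_j\mathbb E[a_j^2]$ and $\alpha'=\sum_j\mathbb E[b_j^2]$.

Next, any real functions $f$ and $f'$ satisfy
$$|\mathrm{Cov}_\pi(f(x),f'(y))|\le\theta\sqrt{\mathrm{Var}f\,\mathrm{Var}f'}.\tag{7}$$
This is a sequential form of the tensorization theorem of Witsenhausen (1975). To prove it, note that $\mathbb E_\nu[f\mid x_{\le j}]$ and $\mathbb E_{\nu'}[f'\mid y_{\le j}]$ are martingales in the joint filtration. Given the past, their $j$-th increments are multiples of $x_j-a_j$ and $y_j-b_j$. Apply (3) to each pair of increments, sum over $j$, and use the Cauchy–Schwarz inequality.

Since $a_j$ depends only on $x$ and $b_j$ only on $y$, (7) implies
$$\sum_j\mathbb E_\pi[a_jb_j]\ge\langle\mathbb E_\nu x,\mathbb E_{\nu'}y\rangle-\theta\sqrt{\alpha\alpha'}.$$
Let $\zeta=\theta^2/(1-\theta)^2$. From $h\le\theta/(1-\theta^2)$ and $\ln\cosh h\le\theta^2/(2(1-\theta^2))$, we get $h\theta\le\zeta$ and $\ln\cosh h/(1-\theta)\le\zeta/2$. Thus (6) is at most
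$$-h\langle\mathbb E_\nu x,\mathbb E_{\nu'}y\rangle+\frac\zeta2\big(\sqrt\alpha+\sqrt{\alpha'}\big)^2.$$
The chain rule and Pinsker's inequality give $\alpha\le2K(\nu)$ and $\alpha'\le2K(\nu')$, which proves the lemma. □

## B PROOF OF THEOREM 1 (THE INFORMATION BOUND)

Replacing $y$ by $-y$ if necessary, we assume $\epsilon>0$. All expectations below are under $P_0$. Write $z_j=x_jy_j$, $p=0.7$, and $\theta=\epsilon/p$. Let $B$ be an independent random set that contains each coordinate independently with probability $p$, and define
$$G=B\setminus S,\qquad Z=(G,y_{G^c},D).$$
Step 1 moves the correlation of the unread entries onto $G$. Step 2 shows that $x$ and $y_G$ are independent given $Z$. Steps 3 and 4 bound their divergences from uniformity, and Step 5 applies Lemma 1.

**Step 1.** The likelihood ratio of the view is $\mathbb E[\Lambda_\epsilon\mid\Pi]$. Averaging over $B$ gives
$$\mathbb E\Big[\prod_{j\in G}(1+\theta z_j)\,\Big|\,x,y\Big]=\prod_{j\notin S}(1+\epsilon z_j).$$
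The view is a function of $(x,Z)$, because the reader can be rerun using $y_{G^c}$. Jensen's inequality therefore gives
$$\mathrm{KL}(P_0^\Pi\|P_\epsilon^\Pi)\le-\mathbb E\sum_{j\in S}\ln(1+\epsilon z_j)-\mathbb E\ln\mathbb E\Big[\prod_{j\in G}(1+\theta z_j)\,\Big|\,x,Z\Big].\tag{8}$$

**Step 2.** Fix a value $(g,u,w)$ of $Z$. Run the reader on $x$ with code value $w$, answering its reads from $u$. If it requests an entry in $g$, set $\phi(x)=0$. Otherwise, it stops after reading some number $r$ of entries, and we set $\phi(x)=p^{|g|}(1-p)^{N-|g|-r}$. Then
$$\mathbb P\big(x,y_g,Z=(g,u,w)\big)=4^{-N}\phi(x)\,\mathbf 1\{D(u,y_g)=w\}.$$
This factorizes, so $x$ and $y_G$ are independent given $Z$. Let $\nu_Z$ and $\nu'_Z$ be the conditional laws of $x_G$ and $y_G$. The second law is uniform over the completions of $y_{G^c}$ that have code $D$.

**Step 3.** Whenever $\mathbb P(G=g\mid x,y)$ is nonzero, it equals $(1-p)^{-|S|}\,\mathbb P(B=g)$. Since $x$ is uniform and independent of $y$, and $Z$ is a function of $(G,y)$,
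$$\mathbb E K(\nu_Z)\le I(x;Z)\le I(x;G\mid y)\le\mathbb E\,\mathrm{KL}(P_{G\mid x,y}\|P_B)=T\ln\frac1{1-p}.$$

**Step 4.** Fix $x$, $B$, and a code value $w$, and let $A=\{y:D(y)=w\}$. Run the reader with code value $w$ on an arbitrary $y$, letting it stop if the answers become inconsistent with $w$. Then read all of $B^c$. This decision tree partitions $\{\pm1\}^N$ into subcubes $C$.

Given $x$, $B$, and $D=w$, the vector $y$ is uniform on $A$. It lies in $C$ with probability $|A\cap C|/|A|$, and in that case $K(\nu'_Z)=\ln(|C|/|A\cap C|)$. By Jensen's inequality, the conditional mean of $K(\nu'_Z)$ is at most $\ln(2^N/|A|)$. Averaging over $w$ gives
$$\mathbb E K(\nu'_Z)\le H(D)\le s\ln2.$$

**Step 5.** Let $h=\operatorname{artanh}\theta$, $h_0=\operatorname{artanh}\epsilon$, and $M=\mathbb E\sum_{j\in S}z_j$, so that $|M|\le T$. The first term of (8) equals $-h_0M+T\ln\cosh h_0$. By Step 2 and $\mathbb E\sum_{j=1}^Nz_j=0$,
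$$\mathbb E\big\langle\mathbb E[x_G\mid Z],\mathbb E[y_G\mid Z]\big\rangle=\mathbb E\sum_{j\in G}z_j=p\,\mathbb E\sum_{j\notin S}z_j=-pM.$$
Apply Lemma 1 for each value of $Z$, and average using Minkowski's inequality and Steps 3 and 4. This gives
$$\mathrm{KL}(P_0^\Pi\|P_\epsilon^\Pi)\le(ph-h_0)M+T\ln\cosh h_0+\frac{\epsilon^2}{(p-\epsilon)^2}\Big(\sqrt{T\ln(10/3)}+\sqrt{s\ln2}\Big)^2.$$
For $\epsilon\le1/250$, we have
$$0\le ph-h_0\le\frac{p\theta^3}{3(1-\theta^2)}\le0.003\epsilon^2,\qquad\ln\cosh h_0\le0.501\epsilon^2,\qquad(p-\epsilon)^{-2}\le2.07.$$
The divergence is therefore at most
$$\epsilon^2\Big[0.504\,T+\big(\sqrt{2.493\,T}+\sqrt{1.5\,s}\big)^2\Big]\le\epsilon^2\big(\sqrt{3T}+\sqrt{1.5\,s}\big)^2.$$
This is the first inequality of the theorem. The second follows from the Cauchy–Schwarz inequality. □

We will combine the theorem with a standard consequence of data processing. For any event $\mathcal E$ determined by the view,
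$$\mathrm{KL}(P_0^\Pi\|P_\epsilon^\Pi)\ge P_0(\mathcal E)\ln\frac1{P_\epsilon(\mathcal E)}-\ln2.\tag{9}$$

## C PROOF OF THEOREM 2 (THE LOWER BOUND)

Fix $i$. We embed the testing problem of Section 3 in the input by swapping nearby entries of $\boldsymbol v_i$. Swaps leave the stored multiset unchanged.

We use one fact about log-concavity (Lovász and Vempala, 2007, Theorem 5.14). There is an absolute constant $f_0>0$ such that every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at least $f_0$ on the disc of radius $1/9$ about the origin.

**Step 1: A mixture of squares.** Let $\rho$ be the correlation of $Q$ and $V_i$, so that $\kappa_i=\sigma_Q\sigma_i(1-|\rho|)$. Tile the plane of the standardized pair $(\tilde Q,\tilde V_i)$ with axis-parallel squares of side $\ell=\sqrt{1-|\rho|}/30$.

The linear map that gives this pair identity covariance stretches lengths by at most $(1-|\rho|)^{-1/2}$. The image of each square thus has diameter at most $\sqrt2/30<1/18$. Keep the finitely many squares whose images meet the disc of radius $1/18$. Their images cover that disc and lie in the disc of radius $1/9$.

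It follows that the law of $(\tilde Q,\tilde V_i)$ dominates $\lambda=f_0\pi/324$ times the uniform law on the kept squares. We may therefore generate each coordinate as follows. With probability $\lambda$, label it with a uniformly chosen kept square and draw a uniform point from that square. Otherwise, leave it unlabeled and draw from the residual law.

**Step 2: The embedding.** Pair up coordinates with the same label, in index order. At most one coordinate per square is left over, so the number $N$ of pairs satisfies $N/d\to\lambda/2$ in probability. For the $r$-th pair $j<j'$, set
$$x_r=\operatorname{sign}(q_j-q_{j'}),\qquad y_r=\operatorname{sign}(v_{i,j}-v_{i,j'}).$$
Let $\omega$ contain:

- the seed, the labels, and the unpaired entries of $\boldsymbol q$ and $\boldsymbol v_i$;
- the unordered sets $\{q_j,q_{j'}\}$ and $\{v_{i,j},v_{i,j'}\}$ for every pair;
- independent noise that generates the other targets from $\boldsymbol q$, which exists by Assumption 1(ii).

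The two coordinates of a uniform point in a square are independent. Hence, given $\omega$, the pair $(x,y)$ has law $P_0$. Define an alternative input distribution by keeping the law of $\omega$ and drawing $(x,y)$ from $P_\epsilon$.

Given $\omega$, the query and all other targets are functions of $x$. The multiset of $\boldsymbol v_i$ is fixed, and its code is a function of $y$. Each read of $\boldsymbol v_i$ can be answered with at most one read of $y$. The algorithm is thus a reader, and Theorem 1 gives
$$\mathrm{KL}(P_0^\Pi\|P_\epsilon^\Pi)\le\tfrac92\epsilon^2\big(\mathbb E[T_i]+s_i\big).\tag{10}$$

**Step 3: The best target changes.** Each pair contributes
$$q_jv_{i,j}+q_{j'}v_{i,j'}=\tfrac12(q_j+q_{j'})(v_{i,j}+v_{i,j'})+w_rx_ry_r,$$
where $w_r=\frac12|q_j-q_{j'}|\,|v_{i,j}-v_{i,j'}|$. The first term and $w_r$ are functions of $\omega$. Given the labels, the $w_r$ are bounded and i.i.d. with mean $\frac12\sigma_Q\sigma_i(\ell/3)^2=\kappa_i/16200$.

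Let $c_1=\lambda/32400$. By the law of large numbers, under the alternative,
$$\boldsymbol q^T\boldsymbol v_i/d\to\mu_i+\epsilon c_1\kappa_i$$
in probability. The joint law of the query and the other targets is unchanged.

Choose $|\epsilon|=2\Delta_i/(c_1\kappa_i)$, with a negative sign if $i=1$ and a positive sign otherwise. Under the alternative, target 1 is then not a maximizer, with probability tending to one. Put $c_0=(c_1/500)^2$. If $|\epsilon|>1/250$, the claimed lower bound is negative. We may therefore assume $|\epsilon|\le1/250$.

**Step 4: The alternative is regular.** Let $Z_1=\tilde Q$ and $Z_2=(\tilde V_i-\rho\tilde Q)/\sqrt{1-\rho^2}$. Under the underlying distribution, $1,Z_1,Z_2$ are orthonormal and have ψ-norm at most β. In particular, $\mathbb Ee^{Z_k^2/(1.1\beta)^2}<2$. By the law of large numbers, the empirical distribution of the original input has the following properties with probability tending to one:

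- $\|Z_1\|_\psi$ and $\|Z_2\|_\psi$ are at most $1.1\beta$;
- $W=a_0+a_1Z_1+a_2Z_2$ has $L_2$ norm at least $0.9$ for every unit vector $a$.

Couple the original and alternative inputs so that they share $\omega$ and $x$. They then differ only by swaps within pairs, which change each value of $Z_2$ by at most $\ell/\sqrt{1-\rho^2}\le1/30$. After the swaps, every such $W$ has ψ-norm at most $1.2\sqrt3\,\beta$ and $L_2$ norm at least $0.86$. The ratio is below $3\beta$.

The same argument without swaps applies to the other targets. Both input distributions are therefore $3\beta$-regular with probability tending to one.

**Step 5: Change of measure.** Let $\mathcal E$ be the event that the algorithm returns target 1. By Steps 3 and 4 and δ-safety, $P_\epsilon(\mathcal E)\le1.2\delta$ once $d$ exceeds a threshold that does not depend on the algorithm. Since $P_0(\mathcal E)\ge3/4$ and $\delta\le0.1$, (9) gives divergence at least $\frac13\ln(1/\delta)$. Together with (10), this yields
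$$\mathbb E[T_i]+s_i\ge\frac{c_1^2}{54}\frac{\kappa_i^2}{\Delta_i^2}\ln\frac1\delta\ge c_0\frac{\kappa_i^2}{\Delta_i^2}\ln\frac1\delta.\qquad\square$$

## D PROOF OF THEOREM 3 (THE UPPER BOUND)

We use Theorem 7 of Sasaki and Okajima (2026). If a nonnegative $X$ satisfies their Assumption 5 with constants $(c,b)$, then for $u>0$ the mean of $t$ i.i.d. copies satisfies
$$\big(1-2c\sqrt{u/t}\big)\mathbb E[X]\le\overline X\le\big(1+2b\sqrt{u/t}+bu/t\big)\mathbb E[X]$$
with probability at least $1-2e^{-u}$. On a β-regular input, this applies to $X_i^\pm$ with $(c,b)=(\beta^2,2\beta^2)$. For $t\ge u$, the relative error is at most $6\beta^2\sqrt{u/t}$.

Take $u=\ln(8nr^2/\delta)$ and $t=t_r$. The relative error at level $r$ is then at most $2^{-r}$. The total failure probability over targets, signs, and levels is at most $\sum_r\delta/(2r^2)\le\delta$. Assume that no failure occurs.

Every interval then contains its $\mu_i$, so no maximizer is discarded. The algorithm terminates, because each interval becomes a point after finitely many levels. If several points remain at the end, they coincide. The output is therefore correct.

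By (2), the interval of target $i$ at level $r$ has length at most
$$\frac{2^{1-r}}{1-2^{-r}}\,\kappa_i\le2^{2-r}\kappa_i.$$
Suppose that target $i$ is selected in step 4 while its interval is shorter than $\Delta_i/2$. Then all remaining intervals are shorter than $\Delta_i/2$. If $i\ne1$, target 1 would have eliminated it in step 2. If $i=1$, it would have eliminated every other target. Both cases are impossible.

Thus target $i$ leaves level $r$ only if $2^r\le8\kappa_i/\Delta_i$. Its final level satisfies $2^r\le\max\{2,16\kappa_i/\Delta_i\}$, and summing $t_r$ up to that level proves the bound. □

## E PROOF OF THEOREM 4 (SIGN VECTORS)

Choose $\eta\to0$ so slowly that $\eta^2n$, $\eta^2L/\ln n$, and $\eta^2d\Delta^2/L$ all tend to infinity.

### E.1 Lower Bounds

Fix $i\ge2$. Generate $\boldsymbol v_1$ by choosing a set $R$ that contains each coordinate independently with probability $\Delta$, copying $\boldsymbol q$ on $R$, and using fresh signs elsewhere. Let $\omega$ contain the seed, $R$, the entries of $\boldsymbol q$ and $\boldsymbol v_i$ on $R$, and all targets other than $\boldsymbol v_i$.

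Let $x$ and $y$ be the restrictions of $\boldsymbol q$ and $\boldsymbol v_i$ to $R^c$. Given $\omega$, they have law $P_0$, and the whole dictionary is a function of $y$ with at most $2^s$ values. This is also true of the joint dictionaries in (c).

Now draw $(x,y)$ from $P_\epsilon$ with $\epsilon=(1+\eta)\Delta/(1-\Delta)$. The columns remain i.i.d., and $q_j(v_{i,j}-v_{1,j})\in[-2,2]$ has mean $\eta\Delta$. By Hoeffding's inequality, target 1 is a maximizer with probability at most $e^{-d\eta^2\Delta^2/8}$, which is eventually at most δ. An admissible algorithm therefore returns target 1 with probability at most $2\delta$ under this alternative. By (9), the divergence is at least $(1-o(1))L$, uniformly in $i$.

Without a dictionary, the divergence is at most $-\frac12\ln(1-\epsilon^2)\,\mathbb E[T_i]$, so $\mathbb E[T_i]\ge(2-o(1))L/\Delta^2$. With a dictionary, Theorem 1 gives
$$\sqrt{6\,\mathbb E[T_i]}+\sqrt{3s}\ge(1-o(1))\frac{\sqrt{2L}}{\Delta}.$$
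Solving for $\mathbb E[T_i]$ and summing over $i\ge2$ proves the lower bounds in (a) and (c).

### E.2 Upper Bounds

Use the seed to draw $j_1,\dots,j_t$ uniformly with replacement, where
$$t=\left\lceil\frac{2\ln(2/\delta)}{(1-\eta)^2\Delta^2}\right\rceil.$$
Compute $\hat\mu_i=\frac1t\sum_rq_{j_r}v_{i,j_r}$ for all $i$, and let $\hat\imath$ maximize it. Estimate $\mu_{\hat\imath}$ again by the mean $\tilde\mu$ of $t'=\lceil32\ln(2/\delta)/(\eta\Delta)^2\rceil$ fresh samples. Return $\hat\imath$ if
$$\tilde\mu-\eta\Delta/4>\hat\mu_i+(1-\eta)\Delta\qquad\text{for all }i\ne\hat\imath,$$
and abstain otherwise.

Fix any sign input and a maximizer $i^*$. A wrong output requires either $\hat\mu_{i^*}<\mu_{i^*}-(1-\eta)\Delta$ or $\tilde\mu>\mu_{\hat\imath}+\eta\Delta/4$. By Hoeffding's inequality, each event has probability at most $\delta/2$. The algorithm is therefore δ-safe.

Now consider the random input. Eventually $t,t',d\ge2L/\Delta^2$. Except with probability $O(n)e^{-\eta^2L/64}=o(1)$, every estimate is then within $\eta\Delta/8$ of its inner product, and every inner product is within $\eta\Delta/8$ of its expectation. In that case, $\hat\imath=1$ and the test passes. The algorithm is thus admissible.

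It makes at most $nt+t'$ reads, where $nt=(1+o(1))T^*$ and $t'=o(T^*)$. This completes (a). Storing the $t$ sampled signs of each target leaves only $t'$ reads, which proves (d).

For (b), store only $D_i=\sum_rv_{i,j_r}$, which takes at most $t+1$ values. Following Ho et al. (1998), write
$$t\hat\mu_i=D_i-2\sum_{r:\,q_{j_r}=-1}v_{i,j_r}=-D_i+2\sum_{r:\,q_{j_r}=+1}v_{i,j_r}.$$
One of the two sums has at most $t/2$ terms. The same estimates can therefore be computed with at most $nt/2+t'=(1/2+o(1))T^*$ reads. □
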